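# Limits of the approximate core for matching games with complementarities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du, Fang, Liu, Lu and Wu characterize the core of packing games with an individually subadditive objective, and ask about the opposite case. We study the approximate core in that case, for polynomial objectives of degree at most $d$ with non-negative coefficients and binary constraint matrices with at most $k$ ones per column. A simple allocation lies in the $kd$-core, while projective planes and the Füredi–Kahn–Seymour theorem suggest the factor $kd-1+1/(kd)$. We prove that for fixed $k\ge2$ the optimal factor is $kd-d^{-1+o(1)}$ as $d\to\infty$. For matching games, where $k=2$, bipartite graphs already exceed the projective-plane value for every $d\ge2$. For quadratic matching games with non-negative coefficients, the optimal factor is at least $3\pi/(6\pi-16)>3.307$ and strictly less than $4$.

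## 1 Introduction

Our main result, Theorem 1 in Section 3.2, limits how well one can stabilize the $n$-player packing game

$$
\mathbb B^n\ni w\mapsto\nu(w):=\max_{x\in\mathbb B^m}\,[f(x):Ax\le w],\qquad f(x)=\sum_{1\le|T|\le d}a_T\prod_{e\in T}x_e. \tag{1}
$$

Here $\mathbb B=\{0,1\}$, each column of $A\in\mathbb B^{n\times m}$ has between $1$ and $k$ ones, and all $a_T\ge0$. We call (1) a *$(k,d)$-game*. A column is an activity that needs at most $k$ players, and $a_T$ is a bonus for carrying out all activities in $T$. For $\gamma\ge1$, put

$$
\gamma\text{-core}(\nu):=\{y\in\mathbb R^n:\mathbf 1_n^Ty\le\gamma\,\nu(\mathbf 1_n),\ \ w^Ty\ge\nu(w)\ \forall w\in\mathbb B^n\}.
$$

Let $\gamma_{k,d}$ be the least $\gamma$ for which every $(k,d)$-game has a non-empty $\gamma$-core. This is the worst-case multiplicative cost of stability (Bachrach et al., 2018).

For linear objectives, the core is governed by the LP relaxation (Deng et al., 1999). Bipartite matching games have a non-empty core (Shapley and Shubik, 1971), and $\gamma_{2,1}=3/2$ (Vazirani, 2021). The theorem of Füredi et al. (1993) gives $\gamma_{k,1}\le k-1+1/k$, with equality when a projective plane of order $k-1$ exists; see also Chan and Lau (2012).

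Du et al. (2026, Theorems 1 and 10) carry the LP approach over to *individually subadditive* objectives, those with $f(x)\le\sum_ef(\mathbf e_e)x_e$. One application is the quadratic matching game in which edges interact negatively. Their open problems include individually superadditive objectives and the approximate core of nonlinear games. The games (1) belong to both topics.

Known methods give two benchmarks in terms of $r:=kd$, the number of players that one bonus can involve. The upper bound $r$ corresponds to the guarantee of Abraham et al. (2012) for hypergraph valuations of rank $r$. The lower bound $r-1+1/r$ comes from projective planes, as in Feige et al. (2014). Since the latter is an upper bound for $d=1$, one might expect the same for all $d$. We improve on both benchmarks.

| Games | Lower bound | Upper bound |
|---|---|---|
| $k\ge2$, $d\ge2$ | $kd-C_k(\log d)^6/d$ | $kd-10^{-11}/(kd)$ |
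| $k=2$, $d\ge3$ | $2d-3/4$ | as above |
| $k=d=2$ | $3\pi/(6\pi-16)>13/4$ | as above |

Thus the saving in the Füredi–Kahn–Seymour theorem vanishes as the degree grows, and we find its rate up to logarithmic factors. All our lower bounds use $k$-partite constraints.

Our constructions start from the random lists that Bavarian et al. (2016) use to prove the optimality of correlated sampling. Their argument handles $k=1$. For $k\ge2$ there is a new difficulty: a player whose partner has been taken becomes free for another activity. We correlate the edges within each bonus so that such released players are almost useless. The upper bound modifies the rounding of Kleinberg and Tardos (2002). It shows that, when releasing players does not help, an exchange on three players does.

Section 2 fixes notation. Section 3 proves the main lower bound and Section 4 the upper bound. Section 5 treats matching games of each fixed degree, and Section 6 lists open questions.

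## 2 Preliminaries and notations

We view players as vertices, columns as edges, and feasible vectors $x$ as matchings. A *term* is a set $T$ of edges with $a_T>0$, and $V(T)$ is the set of its vertices. Throughout, $r=kd$ and $[j]=\{1,\dots,j\}$.

Consider finitely many matchings $M_c$ with weights $\lambda_c\ge0$. We call the indices $c$ *colors*. The *list* $\Lambda(v)$ of a vertex $v$ is the set of colors whose matching covers $v$. The family is a *fractional packing* if $\lambda(\Lambda(v))\le1$ for all $v$. Its *value* is $\sum_c\lambda_cf(M_c)$.

**Fact 1.** *The $\gamma$-core is non-empty if and only if every fractional packing has value at most $\gamma\nu(\mathbf 1_n)$.*

*Proof.* The coalition constraints say that $y\ge0$ and that $y^TAx\ge f(x)$ for every matching $x$. Minimize $\mathbf 1_n^Ty$ and apply LP duality. ∎

We use three standard tools.

- **(T1)** If $g_1,\dots,g_d\ge0$ are functions on $[d]$ and $\pi$ is a uniform permutation, then $\mathbb E\prod_ig_i(\pi(i))\le\prod_i(\mathbb E\,g_i(\pi(i))^2)^{1/2}$ (Carlen et al., 2006).
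- **(T2)** The maximal correlation of $X$ and $Y$ is the supremum of the correlations between a function of $X$ and a function of $Y$. For independent pairs $(X_i,Y_i)$, the maximal correlation of $(X_i)_i$ and $(Y_i)_i$ is the largest of those of the pairs (Witsenhausen, 1975).
- **(T3)** For a Poisson process, the expectation of a sum over ordered tuples of distinct points is found by adding a fixed tuple to the process and integrating against the intensity. This is the Mecke formula (Last and Penrose, 2017, Chapter 4).

## 3 Packing games with complementarities

### 3.1 Two benchmarks

We include the standard arguments for completeness.

**Proposition 1.** *We have $\gamma_{k,d}\le r$. If a projective plane of order $r-1$ exists, then $\gamma_{k,d}\ge r-1+1/r$.*

*Proof.* Let $M^*$ be an optimal matching. Let $y_v$ be the sum of $a_T$ over the terms $T\subseteq M^*$ with $v\in V(T)$. The total payment is at most $rf(M^*)$.

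Suppose a matching $M$ covers the set $S$. Adding the edges of $M^*$ that avoid $S$ gives a matching of value at least $f(M)+f(M^*)-y(S)$. By optimality, $y(S)\ge f(M)$.

For the lower bound, cut each line of the plane into $d$ edges of size $k$, and make them a term with coefficient $1$. Any two lines meet, so $\nu(\mathbf 1_n)=1$. Weight $1/r$ on each of the $r^2-r+1$ lines is a fractional packing. ∎

### 3.2 The main lower bound

**Theorem 1.** *For each $k\ge2$ there is a constant $C_k$ such that, for all $d\ge2$,*

$$
\gamma_{k,d}\ge kd-C_k\frac{(\log d)^6}{d}.
$$

*This holds already for games on $k$-partite hypergraphs.*

We may assume that $d$ is large. Implied constants in this section depend only on $k$.

#### 3.2.1 The game

Use colors $[L]$. Take $k$ parts of $N$ vertices each, where $r^L$ divides $N$. In each part, assign each list $B\subseteq[L]$ to a fraction $r^{-|B|}(1-1/r)^{L-|B|}$ of the vertices.

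A *type* of color $c$ is a $k$-tuple of lists that all contain $c$ and are otherwise disjoint. In a random type, each other color independently enters at most one list, and it enters each with probability $1/r$.

Independently for each $c$, consider the vertices whose lists contain $c$. Choose uniformly a $k$-partite perfect matching of them in which the frequency of every type equals its probability. Such a matching exists because the list frequencies agree in every part. Let $H$ be the disjoint union of all outcomes of this experiment, and let $M_c$ consist of its edges of color $c$.

A *random term of color $c$* is generated as follows. Put every other color independently into a uniform cell of a $d\times k$ array. Each row then describes a type. For each row, independently choose a uniform edge of $M_c$ of that type. Define

$$
f_c(M):=\Pr[\text{all }d\text{ chosen edges lie in }M],\qquad f:=\sum_cf_c .
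$$

This is a $(k,d)$-game.

Fix $\varepsilon>0$. Remove from each $M_c$ the edges containing a vertex with more than $(1+\varepsilon)L/r$ colors. The remaining matchings, with weights $r/((1+\varepsilon)L)$, form a fractional packing. By the law of large numbers, its value tends to $r/(1+\varepsilon)$ as $L\to\infty$, uniformly in $N$.

It remains to bound $f(M)$ for an arbitrary matching $M$. We fix $L$ and let $N\to\infty$.

#### 3.2.2 Only a few colors matter

Put $\alpha_c=|M\cap M_c|/|M_c|$, and number the colors so that $\alpha_1\ge\alpha_2\ge\cdots$. Let $J=\lceil12k\ln d\rceil$.

**Lemma 1.** *For large $d$, we have $\sum_{c>J}f_c(M)\le d^{-2}$.*

*Proof.* Each $M_c$ covers a fraction $1/r$ of the first part. The edges of $M$ with colors in $[j]$ use distinct vertices of that part, all with lists meeting $[j]$. Hence

$$
\frac{j\alpha_j}{r}\le1-(1-1/r)^j\le\frac{2j}{2r+j-1},
$$

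where the last inequality follows by induction on $j$.

In a random term of color $c$, let $U_i$ be the set of colors in row $i$. Let $g(U_i)$ be the conditional probability that this row's edge lies in $M$. Then $f_c(M)=\mathbb E\prod_ig(U_i)$ and $\mathbb Eg(U_1)=\alpha_c$.

The row of one color can be generated as $\pi^{-1}(1)$ for a uniform permutation $\pi$. Applying (T1) to one color after another gives $f_c(M)\le(\mathbb Eg(U_1)^2)^{d/2}\le\alpha_c^{d/2}$. Therefore

$$
\sum_{c>J}f_c(M)\le\int_{J-1}^\infty\Big(1+\frac{t}{2r}\Big)^{-d/2}dt=\frac{4r}{d-2}\Big(1+\frac{J-1}{2r}\Big)^{1-d/2}=d^{-3+o(1)}.\qquad∎
$$

#### 3.2.3 The remaining colors exclude each other

Call the colors in $[J]$ *active* and the others *passive*. Let $H_J$ consist of the edges of active colors.

Exploring $H$ to bounded depth involves boundedly many draws without replacement from sets that grow with $N$. So, up to total variation error $o(1)$, the neighborhoods of the edges of a random term are hypertrees. Given the array, they grow independently by the following rule.

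> **(G)** A vertex with list $B$ lies in one edge of each color $c'\in B$. The $k-1$ new vertices of that edge receive $c'$ and no other color of $B$. Each color outside $B$ independently goes to at most one new vertex, and to each with probability $1/(r-1)$.

We compute in this limit model. All errors $o(1)$ are uniform in $M$.

The *profile* of a term is the collection of components of $H_J$ through its edges, up to isomorphism, with single edges omitted. Isomorphisms preserve parts and edge colors. A *block* is one of the following hypertrees, with edges of distinct active colors:

- a *pair*: two edges sharing a vertex;
- a *star*: three edges sharing a vertex;
- a *path*: a middle edge that meets two other edges at different vertices.

A *diagram* $D$ is a set of blocks such that every two active colors have intersecting edges in exactly one block, and at most one block has three edges. In particular, the two end colors of a path also form a pair. Write $D_c$ for the set of blocks of $D$ that contain color $c$.

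**Lemma 2.** *There is a random diagram $D$ that has a three-edge block with probability $O(J^3/d)$ and has the following property. For each active $c$, the total variation distance between $D_c$ and the profile of a random term of color $c$ is $O(J^4/d^2)$.*

*Proof.* For each triple of active colors, create a star with probability $1/r$, and each of the three paths with probability $(k-1)/r$. Make all these events mutually exclusive, which is possible for large $d$. Complete the diagram with pairs, and choose the parts of the shared vertices uniformly.

Put $j=J-1$. The true profile consists of pairs exactly when the other active colors lie in distinct rows and none of the $j$ attached edges receives a further active color. This has probability

$$
\prod_{i<j}\Big(1-\frac id\Big)\cdot\Big(1-\frac{k-1}{r-1}\Big)^{j(j-1)}=1-\binom j2\frac{3k-2}{r}+O(J^4/d^2).
$$

The main term is the corresponding probability for $D_c$.

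Now fix two other active colors $c',c''$. There are three ways to get a three-edge block on $c,c',c''$.

- They share a cell, with probability $1/r$. This gives a star.
- They occupy different cells of one row, with probability $(k-1)/r$. This gives a path with middle color $c$.
- They lie in different rows, and $c''$ lands on the attached edge of color $c'$. The latter has conditional probability $(k-1)/(r-1)$. This gives a path with middle color $c'$, together with a pair on $c,c''$.

In each case, all further coincidences are avoided with probability $1-O(J^2/d)$, and the parts of the shared vertices are uniform. So each of these $O(J^2)$ cases has the same probability as for $D_c$, up to $O(J^2/d^2)$. Summing the errors proves the lemma. ∎

For a block $K$, let $\xi_K$ record the passive colors in the lists of its vertices. Among the components of $H_J$ of shape $K$ with record $\xi$, let $\beta_c(K,\xi)$ be the fraction whose edge of color $c$ lies in $M$. Set it to zero if there are no such components. For every diagram and every choice of records,

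$$
\sum_{c\le J}\ \prod_{K\in D_c}\beta_c(K,\xi_K)\le1. \tag{2}
$$

To see this, draw a uniform component for each block independently. The $c$-th product is the probability that all drawn edges of color $c$ lie in $M$. These events are disjoint, because every two colors have intersecting edges.

Let $W_c(D)$ be the expectation of the $c$-th product in (2) when the records come from a random term of color $c$ with profile $D_c$. It depends only on $D_c$. Different colors induce different joint laws on the records, so we cannot average (2) directly.

**Lemma 3.** *If $D$ consists of pairs, then $\sum_cW_c(D)\le1$. For every diagram, $\sum_cW_c(D)\le1+J^3/d$.*

*Proof.* Given the profile, the passive colors are placed independently and identically. Fix one passive color. The *state* of a block is the set of its vertices that hold this color.

By (G), the law $\mu_K$ of the state of $K$ does not depend on the edge from which $K$ is grown. It is the Markov law on the hypertree in which each vertex holds the color with probability $1/r$ and no edge holds it twice. Let $\pi_c$ be the joint law of the states in $D_c$.

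*Diagrams of pairs.* We construct one law $\pi$ on all states with every $\pi_c$ as a marginal. For a non-empty state $\sigma$, let $q_c(K,\sigma)$ be the $\pi_c$-probability that $K$ has state $\sigma$ and some other block is non-empty. Assign masses to state vectors as follows.

- Suppose at least two blocks are non-empty, and all non-empty blocks contain the color $c$. This $c$ is unique. Give the vector its $\pi_c$-probability.
- Suppose only the pair $K$ on colors $c,c'$ is non-empty, with state $\sigma$. Give the vector mass $\mu_K(\sigma)-q_c(K,\sigma)-q_{c'}(K,\sigma)$.
- Give all remaining mass to the all-empty vector.

These masses are non-negative. Under $\pi_c$, given the state of $K$, another specified block is non-empty with probability at most $\frac1{d-1}+\frac{k-1}{r-1}\le\frac3d$. Thus $q_c(K,\sigma)\le3J\mu_K(\sigma)/d\le\mu_K(\sigma)/2$. Also, each non-empty state $\sigma$ of $K$ receives total mass $\mu_K(\sigma)$. So the first two items use mass at most $\binom J2\frac2d\le1$.

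A vector from the first item with common color $c'\ne c$ has at most one non-empty block in $D_c$. Hence the marginal of $\pi$ on $D_c$ agrees with $\pi_c$ on all vectors with two or more non-empty blocks. The two laws also have the same one-block marginals, so they are equal.

Place all passive colors independently according to $\pi$, and take expectations in (2). This gives $\sum_cW_c(D)\le1$.

*General diagrams.* For one passive color, compare its position in one row with its position in $i<J$ other rows, allowing the value "absent". At least one of these two variables is "absent".

After subtracting constants, test functions $\phi,\chi$ of the two variables vanish at "absent". Their covariance is then $-\mathbb E\phi\,\mathbb E\chi$. By Cauchy–Schwarz,

$$
(\mathbb E\phi)^2\le\frac{\operatorname{Var}\phi}{d-1},\qquad(\mathbb E\chi)^2\le\frac{i\operatorname{Var}\chi}{d-i}.
$$

So the maximal correlation is at most $J/d$. By (T2), the same holds for all passive colors together.

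Given the array, the records of different blocks are independent. Thus $W_c(D)$ is the expectation of a product of fewer than $J$ functions with values in $[0,1]$, each depending on its own row. Splitting off one factor at a time gives

$$
W_c(D)\le\prod_{K\in D_c}\mathbb E\beta_c(K,\xi_K)+J^2/d .
$$

These products sum to at most $1$, by (2) with independent records. ∎

*Proof of Theorem 1.* Given the shapes and records of their components, the edges of a random term are independent and uniform among the edges with those data. Ignoring the edges that are isolated in $H_J$ can only increase the probability that the term lies in $M$. Lemmas 2 and 3 therefore give

$$
\sum_{c\le J}f_c(M)\le\mathbb E_D\sum_cW_c(D)+O(J^5/d^2)+o(1)\le1+O(J^6/d^2)+o(1).
$$

With Lemma 1, this shows that $\nu(\mathbf 1_n)\le1+O((\log d)^6/d^2)$ for large $N$. The fractional packing of Section 3.2.1 has value arbitrarily close to $r$. Apply Fact 1. ∎

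## 4 Further results: an upper bound

The loss of order $1/d$ in Theorem 1 cannot be avoided.

**Theorem 2.** *For all $k\ge2$ and $d\ge1$, we have $\gamma_{k,d}\le kd-10^{-11}/(kd)$.*

### 4.1 Sampling a fractional packing

Fix a fractional packing. We may assume that every edge has exactly $k$ vertices, by adding private ones.

We may also assume that $\lambda(\Lambda(v))=1$ for every $v$. To arrange this, take $k$ copies of the hypergraph, repeat each $M_c$ in all copies, and let $f$ depend only on the first. For each $v$, add an edge through its $k$ copies as a new color carrying the missing weight. Neither $\nu(\mathbf 1_n)$ nor the value of the packing changes.

Put $\tau=1/(200r)$. Sample a Poisson process of *points* $(c,t)$ with $0\le t\le\tau$ and intensity $\lambda_c\,dt$. The point $(c,t)$ *covers* the vertices of $M_c$. A *rule* makes each covered vertex pick one point that covers it. The point $(c,t)$ *wins* a term $T\subseteq M_c$ if all vertices of $T$ pick it.

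Let $p(c,T)$ be the probability that an added point $P$, of color $c$ and uniform time, wins $T$. The won terms, together with the edges of an optimal matching that have no covered vertex, form a matching. Each term of the optimal matching survives with probability at least $e^{-r\tau}$. Hence (T3) gives

$$
(1-e^{-r\tau})\,\nu(\mathbf 1_n)\ge\tau\min_{c,\,T\subseteq M_c}p(c,T)\cdot\sum_c\lambda_cf(M_c). \tag{3}
$$

Fix $c$ and $T\subseteq M_c$. Let $\Lambda(T)=\bigcup_{v\in V(T)}\Lambda(v)$ and $\eta=r-\lambda(\Lambda(T))$. If color $z$ covers $j_z$ vertices of $T$, then

$$
\eta=r-|V(T)|+\sum_z\lambda_z(j_z-1)^+.
$$

Call $z$ *single* if $j_z=1$, and *multiple* if $j_z\ge2$. It follows that

$$
|V(T)|\ge r-\eta,\qquad\sum_{z\text{ multiple}}\lambda_z\le\eta,\qquad\sum_{z\text{ multiple}}\lambda_zj_z\le2\eta. \tag{4}
$$

Under the *basic rule*, each vertex picks its earliest point. Write $\psi(t)=(1-e^{-t})/t$. The winning probability is then

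$$
p_0=\psi((r-\eta)\tau)\ge\psi(r\tau)+\eta\tau/4=\psi(r\tau)+50r\eta\tau^2. \tag{5}
$$

### 4.2 Three modifications of the basic rule

Order the vertices of every edge cyclically. For $z\in\Lambda(v)$, let $S_zv\ne v$ be the successor of $v$ in its edge of $M_z$. Put $\ell(u,u')=\lambda(\Lambda(u)\cap\Lambda(u'))$, and call $u,u'$ *close* if $\ell(u,u')\ge1/(8r)$.

For $z,z'\in\Lambda(v)$, set $h_v(z,z')=\ell(S_zv,S_{z'}v)$, except that $h_v(z,z')=0$ in two cases:

- the vertices $S_zv$ and $S_{z'}v$ are not close;
- $z$ covers $S_{z'}v$, but $z'$ does not cover $S_zv$.

With sums over colors in $\Lambda(v)$, define

$$
s_v(z)=\sum_{z'}\lambda_{z'}h_v(z,z'),\qquad\bar s_v=\sum_z\lambda_zs_v(z),\qquad\rho_v=\sum_z\lambda_z\lambda(Q_{v,z}),
$$

where $Q_{v,z}=(\Lambda(S_zv)\cup\Lambda(S_z^{-1}v))\setminus\Lambda(T)$. Let $s$, $\bar s$ and $\rho$ be the sums of $s_v(c)$, $\bar s_v$ and $\rho_v$ over $v\in V(T)$.

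The next lemma says that the lists next to a term either leave $\Lambda(T)$ or overlap each other.

**Lemma 4.** *For every $v\in V(T)$, we have $\rho_v+\bar s_v\ge1/(16r)$.*

*Proof.* Suppose $\rho_v\le1/2$. For a color $b$, let $g(b)$ be the weight of those $z\in\Lambda(v)$ with $b\in\Lambda(S_zv)$. Then $\sum_{b\in\Lambda(T)}\lambda_bg(b)\ge1/2$. Since $\lambda(\Lambda(T))\le r$, Cauchy–Schwarz gives

$$
\sum_{z,z'}\lambda_z\lambda_{z'}\ell(S_zv,S_{z'}v)=\sum_b\lambda_bg(b)^2\ge\frac1{4r}.
$$

Pairs that are not close contribute at most $1/(8r)$. The second exception affects at most one of $(z,z')$ and $(z',z)$, so it removes at most half of the rest. ∎

The following rules agree with the basic rule except as stated. None of them depends on $c$ or $T$.

**Release.** Suppose exactly two points cover $v$, and the earlier has color $z$. Then $v$ picks the later one if the earlier fails to be earliest at one of $S_zv$ and $S_z^{-1}v$.

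**Transfer.** Suppose exactly two points cover $v$, and the earlier has color $z$. Then $v$ picks the later one with probability $\tau s_v(z)$.

**Exchange.** A *site* consists of distinct points $P_i=(z_i,t_i)$, $i=1,2,3$, and vertices $v$, $u_1=S_{z_1}v$, $u_2=S_{z_2}v$. We require that $u_1,u_2$ are close, that exactly $P_1,P_2$ cover $v$, and that exactly $P_i,P_3$ cover $u_i$. Interchanging the indices $1,2$ gives the same site.

Mark each site independently with probability $\delta=1/300$. A marked site *fires* if it shares no vertex with another marked site. It then takes one of two actions with equal probability.

1. The later of $P_1,P_2$ is picked by both of its vertices in the site. The third vertex picks $P_3$.
2. The three vertices follow the basic rule with $t_1$ and $t_2$ interchanged.

**Lemma 5.** *The winning probabilities under these rules satisfy*

$$
\begin{aligned}
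p_{\rm rel}-p_0&\ge\tau^2(\rho-4\eta)/12,\\
p_{\rm tr}-p_0&\ge\tau^2(\bar s-2s-2\eta)/4,\\
p_{\rm ex}-p_0&\ge\delta\tau^2(s/40-\rho-21r\eta).
\end{aligned}
$$

The proof is in the Appendix.

*Proof of Theorem 2.* Choose one rule for the whole hypergraph. Use release with probability $1/2$, exchange with probability $1/4$, transfer with probability $\delta/80$, and the basic rule otherwise. The terms in $s$ cancel, and Lemma 5 gives

$$
p(c,T)\ge p_0+\tau^2\Big(\frac{\delta}{320}(\rho+\bar s)-r\eta\Big).
$$

By Lemma 4 and (4), $\rho+\bar s\ge(r-\eta)/(16r)$. Together with (5), this yields $p(c,T)\ge\psi(r\tau)+\delta\tau^2/5120$. By (3), the value of the packing is at most

$$
\frac{r}{1+\delta\tau^2/5120}\,\nu(\mathbf 1_n)\le\Big(r-\frac{10^{-11}}{r}\Big)\nu(\mathbf 1_n).
$$

Apply Fact 1. ∎

## 5 Applications

### 5.1 Bipartite matching games

Theorem 1 is informative only for large $d$. For graphs, an explicit example beats the projective-plane value in every degree $d\ge2$. Its graph is a product version of the one in Rivest's sampling strategy, described by Bavarian et al. (2016).

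**Theorem 3.** *Already for games on bipartite graphs,*

$$
\gamma_{2,2}\ge\frac{3\pi}{6\pi-16}=3.3074\ldots,\qquad\gamma_{2,d}\ge2d-\frac{2d}{3d-1}\quad(d\ge3).
$$

*In particular, $\gamma_{2,d}>2d-1+1/(2d)$ for every $d\ge2$.*

*Proof.* Let $q>2d$, and let both sides of the graph be copies of $[q]^L$. The matching $M_c$ joins each left vertex $\omega$ with $\omega_c=1$ to the right vertex obtained by changing that coordinate to $2$. Put

$$
\alpha_c=|M\cap M_c|/q^{L-1},\qquad f(M)=\sum_c\alpha_c^d .
$$

Almost all lists have about $L/q$ colors. As in Section 3.2.1, there are fractional packings whose values tend to $q$ as $L\to\infty$.

Fix a matching $M$, and sort the $\alpha_c$ decreasingly. Let $Z$ be the number of ones minus the number of twos among the first $j$ coordinates of a vertex. An edge with color in $[j]$ lowers $Z$ by two. So its left end has $Z\ge1$ or its right end has $Z\le-2$.

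For a uniform vertex, $Z$ has characteristic function $\phi(\theta)^j$, where $\phi(\theta)=1-\frac2q(1-\cos\theta)$. Counting the vertex cover just described gives

$$
\sum_{c\le j}\alpha_c\le q\Pr[Z\notin\{0,-1\}]=\frac q\pi\int_0^\pi(1+\cos\theta)(1-\phi^j)\,d\theta=\sum_{c\le j}b_c,
$$

where $b_c=\frac2\pi\int_0^\pi\sin^2\theta\,\phi^{c-1}\,d\theta$. Abel summation yields $\sum\alpha_c^d\le\sum\alpha_c^{d-1}b_c$. By Hölder's inequality, $f(M)\le\sum b_c^d$.

Let $Y_1,\dots,Y_d$ be independent with density $\frac2\pi\sqrt{1-y^2}$ on $[-1,1]$, and put $I_d=\mathbb E[1/\sum_i(1-Y_i)]$. Summing a geometric series, we obtain

$$
\sum_{c\ge1}b_c^d=\mathbb E\,\frac1{1-\prod_i(1-2(1-Y_i)/q)}\le\frac{qI_d}{2(1-2d/q)}.
$$

Letting $q\to\infty$ in Fact 1 gives $\gamma_{2,d}\ge2/I_d$.

For $d=2$, we use the potential kernel of the planar simple random walk,

$$
G(i,j)=\frac2{\pi^2}\int_0^\pi\!\!\int_0^\pi\frac{1-\cos i\theta\cos j\theta'}{2-\cos\theta-\cos\theta'}\,d\theta\,d\theta'.
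$$

It satisfies $G(2,0)=4-8/\pi$ and $G(2,2)=16/(3\pi)$ (Spitzer, 1976, Section 15). Since $4\sin^2\theta\sin^2\theta'=(1-\cos2\theta)(1-\cos2\theta')$,

$$
I_2=G(2,0)-\tfrac12G(2,2)=4-\frac{32}{3\pi}.
$$

For $d\ge3$, let $\bar Y$ be the mean of the $Y_i$, and let $g(y)=1/(1+\varepsilon-y)$. Integration by parts in each $Y_i$, followed by Cauchy–Schwarz, gives

$$
3d\,\mathbb E[\bar Yg(\bar Y)]=\frac1d\sum_i\mathbb E[(1-Y_i^2)g'(\bar Y)]\le\mathbb E[(1-\bar Y^2)g'(\bar Y)].
$$

Here $yg(y)=(1+\varepsilon)g(y)-1$ and $(1-y^2)g'(y)\le(2+\varepsilon)g(y)-1$. Hence $\mathbb Eg(\bar Y)\le(3d-1)/(3d-2)$. Letting $\varepsilon\to0$ gives the same bound for $dI_d$. ∎

Keeping only the left end of each edge gives a $(1,d)$-game with $b_c=(1-1/q)^{c-1}$, and so $\gamma_{1,d}=d$. For $d=2$ this is essentially the calculation of Bavarian et al. (2016). It shows that Theorem 2 needs $k\ge2$.

### 5.2 Quadratic matching game

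On $\mathbb B^m$, a quadratic objective with $f(\mathbf 0_m)=0$ is individually superadditive exactly when its off-diagonal coefficients are non-negative (Du et al., 2026, Section 7). Theorems 2 and 3 thus give the following.

**Corollary 1.** *Every quadratic matching game with a non-negative, individually superadditive objective has a non-empty $(4-10^{-12})$-core. Some such game on a bipartite graph has an empty $3.307$-core.*

**Example 1.** Non-negativity cannot be dropped. In a projective plane of odd order $q$, split each line into $h=(q+1)/2$ edges. Let a line with $j$ selected edges contribute $j(j-h+1)$. This objective is quadratic and individually superadditive.

Only a complete line contributes a positive amount, so $\nu(\mathbf 1_n)=h$. Weight $1/(q+1)$ on every line gives a fractional packing of value greater than $qh$. Fact 1 does not use the signs of the coefficients, so the $q$-core is empty.

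## 6 Concluding remarks and open questions

For fixed $k\ge2$ and non-negative coefficients, Theorems 1 and 2 show that $kd-\gamma_{k,d}=d^{-1+o(1)}$. We leave the following questions open.

1. What is the exact value of $\gamma_{2,2}$? We have not optimized either bound in Corollary 1.
2. Can the logarithmic factor in Theorem 1 be removed?
3. For fixed $d\ge2$ and large $k$, is $kd-1+1/(kd)$ again an upper bound? Our constructions give no information in that range.

## References

Abraham, I., Babaioff, M., Dughmi, S., and Roughgarden, T. (2012). Combinatorial auctions with restricted complements. *ACM Conference on Electronic Commerce*.

Bachrach, Y., Elkind, E., Malizia, E., Meir, R., Pasechnik, D., Rosenschein, J., Rothe, J., and Zuckerman, M. (2018). Bounds on the cost of stabilizing a cooperative game. *Journal of Artificial Intelligence Research*, 63.

Bavarian, M., Ghazi, B., Haramaty, E., Kamath, P., Rivest, R., and Sudan, M. (2016). The optimality of correlated sampling. arXiv:1612.01041.

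Carlen, E., Lieb, E., and Loss, M. (2006). An inequality of Hadamard type for permanents. *Methods and Applications of Analysis*, 13.

Chan, Y. H. and Lau, L. C. (2012). On linear and semidefinite programming relaxations for hypergraph matching. *Mathematical Programming*, 135.

Deng, X., Ibaraki, T., and Nagamochi, H. (1999). Algorithmic aspects of the core of combinatorial optimization games. *Mathematics of Operations Research*, 24.

Du, D., Fang, Q., Liu, B., Lu, T., and Wu, C. (2026). Full characterization of core for nonlinear optimization games. arXiv:2601.13124.

Feige, U., Feldman, M., Immorlica, N., Izsak, R., Lucier, B., and Syrgkanis, V. (2014). A unifying hierarchy of valuations with complements and substitutes. arXiv:1408.1211.

Füredi, Z., Kahn, J., and Seymour, P. (1993). On the fractional matching polytope of a hypergraph. *Combinatorica*, 13.

Kleinberg, J. and Tardos, É. (2002). Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM*, 49.

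Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Shapley, L. and Shubik, M. (1971). The assignment game I: the core. *International Journal of Game Theory*, 1.

Spitzer, F. (1976). *Principles of Random Walk*, second edition. Springer.

Vazirani, V. (2021). The general graph matching game: approximate core. arXiv:2101.07390.

Witsenhausen, H. (1975). On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 28.

## Appendix: proof of Lemma 5

Recall that $P$ is the added point of color $c$. A point *touches* $T$ if it covers a vertex of $T$.

**Release.** Every win under the basic rule is kept, because $S_c$ permutes $V(T)$.

Let $z$ be a single color covering $v\in V(T)$. Suppose the only other point touching $T$ has color $z$ and precedes $P$, and a still earlier point has its color in $Q_{v,z}$. Then $P$ gains a new win. These events are disjoint for different $z$, and each has probability at least

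$$
\lambda_ze^{-r\tau}\int_0^\tau(1-t/\tau)\big(1-e^{-t\lambda(Q_{v,z})}\big)\,dt\ge\lambda_z\lambda(Q_{v,z})\,\tau^2/12 .
$$

By (4), multiple colors contribute at most $4\eta$ to $\rho$. This proves the first bound.

**Transfer.** A win is lost at $v$ only if a later point covers $v$ and $v$ switches. This has probability at most $(\tau/2)\cdot\tau s_v(c)$.

A win is gained if the only other point touching $T$ has a single color $z$, precedes $P$, and its vertex $v\in V(T)$ switches. This has probability at least $\lambda_z(\tau/4)\cdot\tau s_v(z)$. Multiple colors contribute at most $2\eta$ to $\bar s$. Summing proves the second bound.

**Exchange.** A site *meets* $T$ if it has a vertex in $V(T)$. In that case $P$ is one of its points. Call such a site *clean* if:

- its two other points have single colors;
- no further point touches $T$;
- at most one of $u_1,u_2$ lies in $V(T)$.

Condition on the number and colors of the points. This determines the sites and leaves the times independent and uniform.

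*The effect of a clean site.* When a clean site is present, the basic rule wins with probability $1/3$. Suppose this site fires and no other site meeting $T$ is marked. Up to symmetry, there are two cases.

- $P=P_1$. Then $v,u_1\in V(T)$, and both must pick $P$. This has probability $1/2$ under action 1 and $1/3$ under action 2.
- $P=P_3$ and $u_1\in V(T)$. Then $P_2$ covers one vertex of $T$, which lies outside the site and picks $P$ exactly when $t_3<t_2$. Under action 1, $u_1$ picks $P$ when $t_1<t_2$, so $P$ wins with probability $1/3$. Under action 2, $u_1$ picks $P$ when $t_3<t_2$, so $P$ wins with probability $1/2$.

In both cases the winning probability rises by $1/12$.

A site is determined by its vertex $v$, so each vertex lies in at most three sites. Hence a clean site overlaps at most six other sites. Only two vertices of $T$ are covered twice, so at most five other sites meet $T$. Given that the clean site is marked, the situation above therefore occurs with probability at least $1-11\delta$.

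In every other situation with a marked site meeting $T$, we bound the loss by $1$. The conditional gain is thus at least a sum over the sites meeting $T$. In this sum, a clean site contributes

$$
\delta\Big(\frac{1-11\delta}{12}-11\delta\Big)\ge\frac{\delta}{24},
$$

and any other site contributes $-\delta$.

*Counting sites.* A site meeting $T$ is described by one of the following triples:

- $(v,z_2,z_3)$, where $P=P_1$ and $v\in V(T)$;
- $(u_1,z_1,z_2)$, where $P=P_3$ and $u_1\in V(T)$.

Call a triple a *candidate* if it gives a site when only its three points are present, and *regular* if that site is clean. Its *weight* is the product of the weights of its two colors. A clean site comes from exactly one candidate.

With probability at least $e^{-(r+2)\tau}\ge0.99$, no further point covers a vertex of $T$ or of the site. By (T3), a regular candidate therefore contributes at least its weight times

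$$
\delta\tau^2(0.99/24-0.01)\ge\delta\tau^2/40.
$$

An irregular candidate contributes at least its weight times $-\delta\tau^2$.

The quantity $s$ is the total weight of the triples $(v,z_2,z_3)$ with $h_v(c,z_2)>0$ and $z_3\in\Lambda(u_1)\cap\Lambda(u_2)$. Suppose both colors of such a triple are single. Then $z_2$ does not cover $u_1$, and $z_3$ does not cover $v$. By the second exception in the definition of $h_v$, the color $c$ does not cover $u_2$. So the triple is a regular candidate. By (4), the regular candidates have total weight at least $s-4\eta$.

Each irregular candidate falls into one of the following classes, which we bound using (4).

- First form, with a multiple color: weight at most $4\eta$.
- Second form, with $z_1$ multiple: at most $2\eta$.
- Second form, with $z_2$ multiple: at most $r\eta$.
- Second form, with $z_2\notin\Lambda(T)$: at most $\rho$.
- Second form, with $u_2\in V(T)$: at most $16r\eta$.

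For the last class, closeness of $u_1$ and $u_2$ forces multiple colors of weight at least $1/(8r)$ at $u_1$. By (4) there are at most $16r\eta$ such vertices, and each has candidates of total weight at most $1$.

Since $r\ge2$, the irregular candidates have total weight at most $\rho+20r\eta$. Hence

$$
p_{\rm ex}-p_0\ge\delta\tau^2\Big(\frac{s-4\eta}{40}-\rho-20r\eta\Big)\ge\delta\tau^2\Big(\frac s{40}-\rho-21r\eta\Big).\qquad∎
$$
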